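# A Short Proof of the Tractability of MAP Inference over Non-Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic model that must respect algebraic constraints predicts by maximizing its density over a feasible set that is seldom convex. Kurscheidt, Masina, Sebastiani and Vergari showed that this takes polynomial time on forests of bounded diameter, provided the density supports products, interval suprema and pointwise maxima. We give a shorter proof. Substituting a lower and an upper bound into the constraint expresses every message as one formula of constant depth in these three operations, so the feasible region never has to be cut into cells. The same substitution shows that their two families of piecewise densities support the operations.

## 1 Intro

*Maximum a posteriori* (MAP) inference asks for the most likely configuration of a model. Under non-convex constraints it is hard in general. The main theorem of Kurscheidt et al. (2026, Theorem 4.5) isolates a tractable fragment: tree-shaped problems of bounded diameter whose densities satisfy the *tractable MAP conditions* (TMC).

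Their proof passes messages from the leaves to the root. The obstacle is that the TMC provide suprema over intervals, whereas a message is a supremum over the solutions of a formula. They bridge this gap geometrically. They compute where the constraint lines cross, cut the plane into slabs, enumerate the feasible cells of each slab, and assemble the message slab by slab.

First, **C1)** we replace that construction by an identity with a one-paragraph proof, from which the theorem follows (Sec. 4 and Appendix A). We keep the standard max-product recursion, and their observation that a bounded nesting of polynomial-time operations takes polynomial time. Strict inequalities, equalities and unbounded variables need no separate cases.

Second, **C2)** we use the same identity to verify the TMC for piecewise polynomials and piecewise exponentiated polynomials (Appendix B). This replaces their max-out algorithm and its case analysis (their Appendices A.3 and A.4). The theorem itself does not depend on this part.

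## 2 MAP Inference Under Linear Arithmetic Constraints

**Notation.** The variables $\mathbf x=(x_1,\dots,x_n)$ are real, and $[\![\Phi]\!]$ is the 0/1 indicator of a formula $\Phi$. Densities are nonnegative and need not be normalized. An empty supremum is $0$ and an empty product is $1$.

**Constraints.** A constraint $\Delta$ is a formula in conjunctive normal form whose atoms are linear relations $a\le b$ or $a=b$. We rewrite $\neg(a\le b)$ as $b<a$, an equality as $a\le b\wedge b\le a$, and a negated equality as $a<b\vee b<a$. Then $\Delta$ is built from inequalities by $\wedge$ and $\vee$ alone, nested at most three deep.

**The problem.** Given $\Delta$ and a density $p$, the problem MAP($\mathcal{LRA}$) is to compute

$$V=\sup_{\mathbf x}\ [\![\Delta(\mathbf x)]\!]\,p(\mathbf x),\tag{1}$$

together with a feasible maximizer if there is one.

## 3 Earlier Proofs and Techniques

**Message passing on trees.** The max-product recursion is classical (Pearl, 1988). The only earlier proof of the theorem that we know is that of Kurscheidt et al. (2026). It takes its cell decomposition, and the count of its critical points, from work on weighted model integration (Zeng & Van den Broeck, 2019; Zeng et al., 2020). Del Pia & Khajavirad (2026) solve box-constrained quadratic programs on forests of any diameter, using concavity properties that our messages lack.

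**Quantifier elimination.** Eliminating a variable by substitution goes back to Ferrante & Rackoff (1975) and Loos & Weispfenning (1993). Our substitution is a variant of the *interior point method* of Nipkow (2010), which decides $\exists x\,\Phi$ by trying every pair of a lower and an upper bound. What we add is to keep the interval between the two bounds, and to observe that the resulting formula can be evaluated entirely by the TMC operations.

**Symbolic maximization.** Zamani et al. (2012) maximize piecewise linear and quadratic functions one piece at a time, by substituting bounds and stationary points. Batz et al. (2025) treat discontinuous piecewise linear functions, after a conversion to disjunctive normal form. Appendix B follows this piece-by-piece approach. Its use of separability, endpoints and critical points is shared with Kurscheidt et al. (2026).

## 4 A Closed Formula for the Messages

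**Tree-shaped problems.** We assume that

$$\Delta=\bigwedge_i\Delta_i(x_i)\wedge\bigwedge_{ij\in\mathcal E}\Delta_{ij}(x_i,x_j),\qquad p=\prod_i p_i(x_i)\prod_{ij\in\mathcal E}p_{ij}(x_i,x_j),$$

where absent formulas are true and absent factors are $1$. The graph $\mathcal G$ with edge set $\mathcal E$ is the *global graph*. Treewidth one means that $\mathcal G$ is a forest, and its diameter is the length of its longest path.

**Definition 4.1** (TMC; Kurscheidt et al., 2026). A family $\Omega$ of nonnegative functions satisfies the TMC if each of the following operations stays in $\Omega$ and takes polynomial time:

1. ***Product*** of members.
2. ***Interval supremum*** $s(y)=\sup_{l(y)\le x\le u(y)}f(x,y)$, with its arg, for affine bounds $l,u$.
3. ***Pointwise maximum*** of univariate members, with its arg.

The original definition leaves some details implicit, and we read it as follows.

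- *Descriptions and lists.* Members have finite descriptions from which they can be evaluated, and $1\in\Omega$. Products and maxima accept a list of univariate members. The original proof also uses them on lists, to multiply incoming messages and to compare cells.
- *Ends.* A bound may be infinite, as in the original. An end is open when the inequality defining it is strict. The original proof writes all cells as closed; if $\Delta$ has no strict inequalities, we too use only closed intervals.
- *Args.* The arg in operation 2 returns a maximizing $x$ for any given $y$ at which $s(y)$ is positive and attained. The value it achieves, $s^\circ$, equals $s$ there and $0$ elsewhere, and is returned as a member of $\Omega$. If suprema are always attained, as the original notation presumes, then $s^\circ=s$.

**Theorem 4.2** (Kurscheidt et al., 2026). *Fix a family $\Omega$ satisfying the TMC and an integer $d$. Then MAP($\mathcal{LRA}$) is solvable in polynomial time on all instances whose factors lie in $\Omega$ and whose global graph is a forest of diameter at most $d$.*

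The algorithm consists of Eqs. (2)–(4) below. Appendix A proves that it is correct and runs in polynomial time.

**Messages.** Root every tree, and give each root a dummy parent on which nothing depends. For a node $i$, write $x$ for its variable and $y$ for its parent's. Put

$$\Phi_i(x,y)=\Delta_i(x)\wedge\Delta_{i,\mathsf{pa}(i)}(x,y),\qquad w_i(x,y)=p_i(x)\,p_{i,\mathsf{pa}(i)}(x,y).$$

Let $W_i$ be the product of $[\![\Phi_k]\!]\,w_k$ over the nodes $k$ in the subtree of $i$. The *message* $m_i(y)$ is the supremum of $W_i$ over the variables of that subtree. Once $x$ is fixed, the subtrees of the children share no variable. As all factors are nonnegative,

$$m_i(y)=\sup_{x:\ \Phi_i(x,y)}f_i(x,y),\qquad f_i(x,y)=w_i(x,y)\prod_{c\in\mathsf{child}(i)}m_c(x).\tag{2}$$

For the same reason, $V$ is the product of the root messages, which are constants.

**Substituting two bounds.** Let $\Phi(x,y)$ be built from linear inequalities by $\wedge$ and $\vee$. Solving for $x$ turns every inequality that involves $x$ into a *lower bound*, $x\ge a(y)$ or $x>a(y)$, or an *upper bound*, $x\le a(y)$ or $x<a(y)$. We also admit the trivial bounds $x>-\infty$ and $x<\infty$.

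For bounds $A,B$ on the same side, let $A\sqsubseteq B$ be the condition on $y$ that every $x$ satisfying $A$ satisfies $B$. It is a single linear inequality. For example, $(x\ge a(y))\sqsubseteq(x\ge b(y))$ is $a(y)\ge b(y)$. The comparison is reversed for upper bounds, and it is strict exactly when $B$ is strict and $A$ is not. If $A$ is trivial and $B$ is not, it is the false inequality $1\le0$.

Given a lower bound $L$ and an upper bound $U$, the *guard* $\Phi^{LU}(y)$ is obtained from $\Phi$ by replacing

- each lower bound $B$ by $L\sqsubseteq B$, and
- each upper bound $B$ by $U\sqsubseteq B$.

Inequalities without $x$ are left alone. The key identity is that, for every $f\ge0$,

$$\boxed{\ \sup_{x:\ \Phi(x,y)}f(x,y)\;=\;\max_{L,U}\ [\![\Phi^{LU}(y)]\!]\cdot\sup_{x:\ L\wedge U}f(x,y)\ }\tag{3}$$

where $L$ and $U$ range over the bounds of $\Phi$ and the trivial ones. The suprema on the right are interval suprema. The indicators of the guards also come from the TMC, since an interval supremum of $1$ tests whether the interval is nonempty:

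$$\begin{aligned}
[\![0\le a(y)]\!]&=\sup_{0\le x\le a(y)}1, &\qquad [\![\textstyle\bigwedge_k\Gamma_k]\!]&=\textstyle\prod_k[\![\Gamma_k]\!],\\
[\![0< a(y)]\!]&=\sup_{0\le x< a(y)}1, & [\![\textstyle\bigvee_k\Gamma_k]\!]&=\max_k\,[\![\Gamma_k]\!].
\end{aligned}\tag{4}$$

**Example 4.3** (A moving obstacle). For $\Phi=(x\ge0)\wedge(x\le3)\wedge(x\le y\vee x\ge y+1)$, the right side of Eq. (3) is

$$\max\Big\{[\![y\le3]\!]\sup_{x\in[0,y]}f,\quad [\![y\ge-1]\!]\sup_{x\in[y+1,3]}f,\quad [\![y\ge3\vee y\le-1]\!]\sup_{x\in[0,3]}f\Big\}.$$

Every other pair has a false guard or an empty interval. The regions covered by different pairs may overlap, which does not affect a maximum.

## 5 Conclusion

Integration needs a partition of the feasible set, but maximization needs only a cover, and a cover can be read off the syntax of the constraint. This reduces the tractability theorem to one identity and an induction on the height of the tree. Our aim has been a simpler argument, and we make no claim that it gives a faster solver in practice.

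## A Proof of the Tractability Theorem

### A.1 Correctness of the Substitution

**Proposition A.1.** *$\Phi(x,y)$ holds if and only if $L\wedge U\wedge\Phi^{LU}$ holds at $(x,y)$ for some pair $L,U$. Consequently Eq. (3) holds.*

*Proof.* If $L$ and $U$ hold at $(x,y)$, then each substituted inequality implies the bound it replaced. Since $\Phi$ has no negations, $\Phi^{LU}(y)$ implies $\Phi(x,y)$. Conversely, for fixed $y$ the solution sets of the bounds on one side are nested. So among the bounds true at $(x,y)$, which include the trivial ones, there are a strongest lower bound $L$ and a strongest upper bound $U$. For this pair each substituted inequality has the same truth value as the bound it replaced, so $\Phi(x,y)$ implies $\Phi^{LU}(y)$. Eq. (3) follows because a supremum over a finite union is the largest of the suprema over its parts. ∎

### A.2 Proof of Theorem 4.2

**The value.** Let $N\ge2$ be the size of the input. Eqs. (2)–(4) express $m_i$ in terms of the input and the messages of its children. There are $O(N^2)$ pairs $L,U$, and each guard has the same shape as $\Phi_i$. So the expression has $O(N^3)$ TMC operations, nested at most six deep: four for a guard, one for the product in Eq. (3), and one for the maximum.

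Hence $m_i\in\Omega$, and it is computed from the input and the children's messages in polynomial time. If $T_t\ge N$ bounds the time spent on all nodes of height less than $t$, we can therefore take $T_0=N$ and $T_{t+1}=T_t^{\,\alpha}$, with $\alpha$ depending only on $\Omega$. Heights are at most $d$. So all messages, and with them $V$, are found in polynomial time.

**A maximizer.** Suppose $V>0$. Run the recursion again with $s^\circ$ in place of each interval supremum $s$ in Eq. (3), and call the results $f_i^\circ$ and $m_i^\circ$.

If $m_i^\circ(y)>0$, the args give a best pair $L,U$ and a best $x$ for that pair. Then $\Phi_i(x,y)$ holds by Proposition A.1, and $f_i^\circ(x,y)=m_i^\circ(y)$. In particular $m_c^\circ(x)>0$ for every child $c$, so we can continue downwards. This recursion has bounded depth, and in polynomial time it produces an assignment of the subtree with $W_i=m_i^\circ(y)$. Thus $m_i^\circ\le m_i$, and we obtain a maximizer whenever equality holds at the roots. If all suprema are attained, then $m_i^\circ=m_i$ and we are done.

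In general, let $\mathbf x^*$ be any maximizer, and write $y^*=x^*_{\mathsf{pa}(i)}$. Since $V>0$, no subtree can be improved, so $W_i(\mathbf x^*)=m_i(y^*)$ for every $i$. We show from the leaves upwards that $m_i^\circ(y^*)=m_i(y^*)$. The claim for the children gives $f_i^\circ(x_i^*,y^*)=m_i(y^*)$. Take the pair $L,U$ that Proposition A.1 provides at $(x_i^*,y^*)$. All of its interval satisfies $\Phi_i$, so $f_i^\circ\le f_i\le m_i(y^*)$ there. The supremum over this interval is therefore attained at $x_i^*$, which proves the claim. So we find a maximizer whenever one exists.

Finally, if $V=0$, every feasible point is a maximizer. Running the algorithm with $p=1$ finds one or shows that there is none. ∎

## B The Families $\Omega^{\mathsf{PP}}$ and $\Omega^{\mathsf{PEP}}$

An *expression* is a product $g(y)h(x)$, where $g$ and $h$ are polynomials (for $\Omega^{\mathsf{PP}}$) or exponentials of polynomials (for $\Omega^{\mathsf{PEP}}$). A member of either family has finitely many disjoint *pieces*. Each piece is a conjunction of linear inequalities, strict or not, and carries one expression. The member vanishes outside its pieces and may be discontinuous. We take members to be nonnegative and bounded, so that all suprema are finite.

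Polynomials are stored as lists of coefficients. Like the original max-out algorithm, we use real arithmetic, comparisons and the real roots of univariate polynomials as exact primitives. This appendix makes no claim about bit complexity.

### B.1 Verifying the TMC

**Proposition B.1.** *Both families satisfy the TMC.*

*Proof.* **Products and maxima.** Two members are multiplied by intersecting their pieces in pairs. Given a list of univariate members, cut the line at the ends of all pieces. Cut it also at the real roots of all nonzero pairwise differences of their polynomials (the exponents, for $\Omega^{\mathsf{PEP}}$). This gives polynomially many points and open intervals. On each, every member is zero or a single expression, and the order of these expressions is constant. There we multiply them, or select the largest by testing one point.

**Interval suprema.** Apply Eq. (3) to each piece of $f$, conjoined with the two given bounds. This writes $s(y)$ as a maximum of polynomially many terms

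$$[\![\Gamma(y)]\!]\sup_{x\in I(y)}f(x,y).$$

Here $\Gamma$ is a conjunction of linear inequalities, $I(y)$ is an interval with affine or infinite ends, and $f$ is a single expression $g(y)h(x)$ on $I(y)$ whenever $\Gamma(y)$ holds. Add to $\Gamma$ the linear condition $I(y)\ne\emptyset$.

If $h$ is constant, the term is $[\![\Gamma(y)]\!]\,g(y)h$, attained at every point of $I(y)$. Otherwise let $C$ consist of the finite ends of $I$ and the real zeros of $h'$, all regarded as affine functions of $y$. The term equals

$$\max_{t\in C}\ [\![\,\Gamma(y)\wedge t(y)\in\overline{I(y)}\,]\!]\ g(y)\,h(t(y)).\tag{5}$$

To see this, assume that $\Gamma(y)$ holds and $g(y)\ne0$, since otherwise both sides vanish. By continuity, $g(y)h(x)$ has the same supremum on $I(y)$ as on its closure. It attains that supremum on the closure: at an infinite end, boundedness excludes a nonconstant polynomial and forces an exponentiated one to tend to $0$. A maximizer is then an end or a zero of $h'$, which proves (5).

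Every candidate in (5), and every term with constant $h$, is one expression in $y$ on an interval. Its values are limits of values of $f$, so it belongs to the family. One pointwise maximum now gives $s$.

**Args.** Let $r$ be the same maximum with $I(y)$ in place of $\overline{I(y)}$. By the same argument, a positive $s(y)$ is attained exactly when $r(y)=s(y)$, and the winning candidate of $r$ then supplies the point. Comparing $r$ with $s$ as in the first paragraph gives $s^\circ$. ∎

### B.2 The Number of Pieces

Separately from their theorem, Kurscheidt et al. (2026, Appendix A.5) bound the number of pieces in the messages by a polynomial whose degree is linear in $d$. A bound of this form also follows from (5).

**Proposition B.2.** *In both families, every message $m_i$ can be written with $N^{O(d+1)}$ pieces.*

*Proof.* Degrees at most add along Eq. (2), so they never exceed $N$. Let $H=\prod_c m_c$, and let $M$ be one plus the total number of pieces of the $m_c$. Then $H$ has $O(M)$ pieces. Let $Z$ contain their ends and the isolated critical points of $h\tilde h$, for all expressions $gh$ of $w_i$ and $\tilde h$ of $H$. Thus $|Z|\le MN^{O(1)}$.

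Consider the $O(N)$ lines occurring in $\Phi_i$ and $w_i$, together with the parallel lines $x=z$ for $z\in Z$. Their crossings, and the lines of constant $y$, cut the $y$-axis at $MN^{O(1)}$ points.

Between two cuts, all indicators in (3) and (5) are constant. There the candidates with nonconstant $t$ give $N^{O(1)}$ distinct expressions, because each line stays within one piece of $H$. Every other candidate is a constant multiple of one of the $N^{O(1)}$ functions $g$, and for each $g$ only the two extreme multiples matter. So between two cuts $m_i$ is a maximum of $N^{O(1)}$ expressions of degree at most $N$, and has $N^{O(1)}$ pieces.

In total $m_i$ has $MN^{O(1)}$ pieces. Each of the at most $d+1$ levels thus multiplies the count by $N^{O(1)}$. ∎
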